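# Rigidity and Optimization of Randomly Glued Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Sandberg & Vorobyov (2002) generate completely unimodal functions by recursively gluing two independent random cubes. Whenever possible, they avoid directing all connecting edges the same way. They left open whether the resulting instances are easy, and why the subexponential Kalai-Ludwig algorithm is the slowest on them. We give asymptotic answers for their generator, with its unspecified choices made at random.

The main result is a rigidity theorem. It holds for every generator that glues independent, randomly permuted and reflected halves, whatever gluing rule it uses. Two $k$-dimensional halves admit a nonconstant gluing only with probability $(1+o(1))/(2k)$. With probability $1-O(\log^4k/k^2)$, every way of gluing them leaves an absorbing facet.

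Suppose also that the rule is *fair*, meaning that it settles two specified ties by a coin flip, as theirs does. Then the $n$-dimensional output is decomposable down to dimension $m$ with probability $1-O(\log^4m/m)$, uniformly in $n$. Hence, with probability $1-o(1)$, the All Profitable and Random Multiple Switches Algorithms need $O(n)$ expected iterations from every vertex, and the Random Single Switch Algorithm needs $O(n^2)$. In contrast, from any fixed vertex the Kalai-Ludwig algorithm makes $2^{\Omega(\sqrt n)}$ switches with probability $1-O(1/n)$.

## 1 Introduction

This paper analyzes iterative improvement algorithms on randomly generated *completely unimodal pseudo-boolean functions* (CUPBFs). These are the functions on the Boolean hypercube with a unique local maximum on every face. The orientations they induce, known as acyclic unique sink orientations, are a standard abstraction of strategy improvement for games.

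### 1.1 Cube Generation and Earlier Work

Björklund, Sandberg & Vorobyov (2002) proposed a method for producing presumably hard CUPBFs. It generates two cubes independently and searches for an orientation of the connecting edges that preserves complete unimodality. Directing all these edges the same way always works. Doing so throughout, however, gives *decomposable* cubes, which are easy (Williamson Hoke 1988). The method therefore takes this option only if there is no other.

The authors were unable to prove their cubes easy, although their algorithms solved them quickly up to dimension 27. The one algorithm with a subexponential guarantee, that of Kalai (1992) and Ludwig (1995), was the slowest. They posed the problem of explaining these observations.

One explanation they considered was Williamson Hoke's conjecture that random single switching is polynomial on all CUPBFs. This conjecture is false (Matoušek & Szabó 2006, Hansen & Zwick 2016). In fact, every algorithm that sees only edge orientations needs $n^{\Omega(\log n)}$ queries in the worst case (Baligács, Disser & Mosis 2026). The best known upper bound is $e^{\sqrt{(2+o(1))n}}$ (Hansen & Zwick 2026). An explanation must therefore come from the generator itself.

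We know of no earlier analysis of this generator. The closest work is of two kinds. The constraints on connecting edges are studied under the name *phases* by Schurr (2004) and Borzechowski & Weber (2023). Matoušek (1994) proved a $2^{\Omega(\sqrt n)}$ lower bound for the Kalai-Ludwig algorithm, also called Random-Facet, on a specially designed family of decomposable cubes; see also Gärtner (2002).

### 1.2 Rigidity and Its Consequences

We show that in high dimension the search almost always has nothing to find. Independent halves can usually be glued only in the two trivial ways, and the principal exception also produces an absorbing facet (Theorem 4.2). This holds for every gluing rule, however much computation it uses, provided each generated cube is randomly permuted and reflected.

For fair rules, the part of the cube that is not decomposable does not grow with $n$: it converges in distribution (Theorem 5.1). Three switching algorithms are consequently linear or quadratic with probability $1-o(1)$ (Corollary 5.2). On the same distribution, the Kalai-Ludwig algorithm attains its worst-case bound up to a constant in the exponent (Theorem 6.1).

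Our results concern the four algorithms of Björklund et al. that depend only on the orientation. Their fifth, greedy, algorithm also depends on a topological sorting of it, and we do not analyze it.

## 2 Preliminaries

### 2.1 Completely Unimodal Pseudo-Boolean Functions

Let $\mathcal H(k)=\{0,1\}^k$, and let $x\oplus i$ be the neighbor of $x$ in direction $i\in[k]$. A *cube* is the orientation of $\mathcal H(k)$ induced by an injective CUPBF, with edges pointing to larger values. Cubes are acyclic.

For a cube $A$, let $s_A(x)\subseteq[k]$ be the set of improving directions at $x$. On every face, the map $s_A$ restricted to the directions of that face is a bijection onto their subsets (Williamson Hoke 1988).

**Absorbing facets.** A facet is *absorbing* if no edge leaves it. Pass repeatedly to an absorbing facet until there is none, and call the resulting face the *core*. The core does not depend on the choices made, because the intersection of two different absorbing facets is an absorbing facet of both. A cube is *decomposable* if its core is a vertex.

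**Twists.** At a vertex $x$, and for $i\ne j$, write $i\to_A j$ if $j\in s_A(x)\triangle s_A(x\oplus i)$. These are the arcs of the L-graphs of Gao, Gärtner & Lamperski (2020). We never have both $i\to_Aj$ and $j\to_Ai$, since $x$ and $x\oplus i\oplus j$ would then violate bijectivity on their 2-face.

Logarithms are binary and $\mathrm H$ is the binary entropy function. We put $\delta_k=\log^4k/k^2$.

### 2.2 Four Iterative Improvement Algorithms

The *All Profitable Switches Algorithm* (APSA) flips all improving directions. The *Random Multiple Switches Algorithm* (RMSA) flips a uniformly random nonempty set of them. The *Random Single Switch Algorithm* (RSSA) flips a uniformly random one. Each iteration increases the function value (Björklund et al. 2002).

*Kalai-Ludwig's Randomized Algorithm* (KLRA) fixes a random direction and optimizes the current facet recursively. If the fixed direction is then improving, it switches and optimizes the opposite facet recursively. Unrolling the recursion gives the following form, which starts with a uniformly ordered list of the directions.

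1. Find the first improving direction in the list. If there is none, stop.
2. Switch it, reshuffle uniformly the part of the list that precedes it, and repeat.

A list of $m$ directions optimizes an $m$-face. The expected number of visited vertices is at most $e^{2\sqrt m}$ (Gärtner 2002).

### 2.3 Recursive Generators

A *gluing* of two $k$-cubes $A,B$ is a function $b:\mathcal H(k)\to\{0,1\}$. It directs the edge between the two copies of $x$ from $A$ to $B$ if $b(x)=1$, and from $B$ to $A$ otherwise. It is *valid* if the result is a cube. Constant gluings are always valid.

A *rule* is any randomized method of selecting a valid gluing, given $A$ and $B$. It defines the following generator.

GENERATE($n$)

1. If $n=0$, return a single vertex.
2. Obtain $A$ and $B$ by two independent calls to GENERATE($n-1$).
3. Glue them according to the rule.
4. Apply a uniformly random symmetry of $\mathcal H(n)$, that is, permute and reflect the coordinates, and return the result.

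We call the output a *generated cube*. No constant in this paper depends on the rule.

A pair $A,B$ is *rigid* if only the constant gluings are valid. It is *hinged* if $A$ and $B$ have a common absorbing facet $\{x_j=c\}$ and the valid gluings are exactly the four functions of $x_j$. A rule is *fair* if, on rigid and on hinged pairs, it selects $b$ and $1-b$ with equal probability.

**The original generator.** The rule of Björklund et al. (2002, Algorithm 1) is fair. On a rigid pair it flips a coin. On a hinged pair it directs one class of edges at random and returns a nonconstant valid gluing that extends this choice. Exactly one of $x_j$ and $1-x_j$ does so.

Their implementation permutes coordinates but does not reflect them. Suppose that the choices it leaves unspecified are made uniformly at random. These are the base cube, the cycle to be broken, and the class on that cycle. The rule then commutes with symmetries and with exchanging the halves. By induction the output distribution is invariant under reflections, so it coincides with that of GENERATE.

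**Blocks and levels.** The faces of a generated cube that were produced by recursive calls, including the whole cube, are its *blocks*. The *seam* of a block is the direction along which its two halves were glued. A vertex $x$ of a generated $k$-cube lies in a chain of blocks $Q_k\supset\dots\supset Q_0=\{x\}$. The seam of $Q_\ell$ has *level* $\ell$ at $x$. A direction is *above* another at $x$ if its level is larger.

### 2.4 Useful Lemmas

**Lemma 2.1** *Let $\emptyset\ne X\subseteq\mathcal H(k)$. On average, a vertex of $X$ has at most $\log|X|$ neighbors in $X$, and at most $k\log|X|$ vertices of $X$ at distance two.*

**Proof.** The first claim is the edge-isoperimetric inequality (Harper 1964). For the second, split the pairs $\{i,j\}$ into $k$ matchings according to $i+j \bmod k$. The moves $x\mapsto x\oplus i\oplus j$ of one matching turn $\mathcal H(k)$ into a disjoint union of hypercubes. Apply the first claim to each of these. □

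**Lemma 2.2** *Let $A$ be a generated $k$-cube and $x$ a fixed vertex.*

*(a) The set $s_A(x)$ is uniformly distributed. Given its value $S$, the distribution of the levels at $x$ is invariant under permutations of $[k]$ that preserve $S$.*

*(b) The levels at $x$ order $[k]$ uniformly at random. Given the seams of $Q_k,\dots,Q_\ell$, the two halves of $Q_\ell$ are independent generated cubes.*

*(c) Given all levels at $x$, the events $i\to_Aj$ with $i$ above $j$ are independent and have probability $1/2$.*

**Proof.** By step 4, the distribution of $A$ together with its blocks is invariant under symmetries. With the bijectivity of $s_A$, this gives (a).

Given the symmetry chosen in step 4, the two halves are images of independent generated cubes under a fixed symmetry. They are therefore again independent generated cubes. The seam is uniform, and (b) follows by induction.

Let $i$ be the seam of $A$. The set $\{j:i\to_Aj\}$ is the symmetric difference of the improving directions of $x$ in its half and of $x\oplus i$ in the other half. By (a) and (b), this set is uniform and independent of the half containing $x$. Induction gives (c). □

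**Remark.** The rule may correlate $s_A(x)$ with the levels and twists at $x$. We do not assume that these are independent.

## 3 Loose Directions

Throughout Sections 3 and 4, $A$ and $B$ are independent generated $k$-cubes and $k$ is sufficiently large. At a vertex $x$ we write
$$S=s_A(x),\qquad T=s_B(x),\qquad D=S\triangle T .$$
By Lemma 2.2(a), $D$ is uniform given $A$. It is also uniform given $B$.

Call a direction $j\notin D$ *loose* at $x$ if every $i\in D$ satisfies
$$i\to_Aj\ \Longrightarrow\ j\to_Bi\qquad\text{and}\qquad i\to_Bj\ \Longrightarrow\ j\to_Ai. \tag{1}$$
Let $L=L(x)$ be the set of loose directions. We first show that a valid gluing can change only along loose directions, and then that these are rare.

**Lemma 3.1** *Let $b$ be a valid gluing and $x$ a vertex.*

*(a) If $b(x)\neq b(x\oplus j)$, then $j\in L(x)$.*

*(b) If $b(x)=1$, $i\in S\cap T$, $j\notin S\cup T$, $i\to_Bj$ and $j\to_Ai$, then $b(x\oplus i\oplus j)=1$.*

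**Proof.** We use the phase condition (Schurr 2004):

(∗) If $s_A(u)$ and $s_B(v)$ agree on all directions in which $u$ and $v$ differ, then $b(u)=b(v)$.

To see this, consider the face spanned by $u$ in $A$ and $v$ in $B$. By bijectivity, the new direction must be improving at exactly one of these two vertices, which means $b(u)=b(v)$. In particular, $b$ is constant along every edge that $A$ and $B$ orient differently.

(a) By the last observation, $j\notin D$. Suppose that (1) fails, say $i\in D$ and $i\to_Aj$, but not $j\to_Bi$. Put $y=x\oplus i\oplus j$. Neither cube has the twist $j\to i$, so the cubes disagree on both $i$-edges of this 2-face. Hence $b(x)=b(x\oplus i)$ and $b(x\oplus j)=b(y)$.

If $i\to_Bj$ fails, the cubes also disagree on the edge between $x\oplus i$ and $y$. If $i\to_Bj$ holds, then $s_B(y)$ agrees with $s_A(x)$ on $\{i,j\}$, and (∗) applies. In both cases $b(x)=b(y)=b(x\oplus j)$, a contradiction.

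(b) With $y$ as above, $B$ contains the path $x,\ x\oplus i,\ y$, and $A$ contains the path $y,\ x\oplus j,\ x$. If $b(y)=0$, the connecting edges close a cycle. □

Call a direction *$h$-marginal* at $x$ if, in each of the two cubes, it is among the $h$ lowest or the $h$ highest directions at $x$.

**Lemma 3.2** *There are constants $C,c>0$ such that, for every $h$, the expected number of directions that are loose but not $h$-marginal at a fixed vertex is at most $C2^{-ch}/k$.*

**Proof.** Fix $j$, and condition on the sets $W_A$ and $W_B$ of directions below $j$ in the two cubes. For $i\in W_B\setminus W_A$, the events $i\to_Aj$ are independent with probability $1/2$. By Lemma 2.2(a,b), the restrictions of $s_B(x)$ and $s_B(x\oplus j)$ to $W_B$ are uniform and independent. They are also independent of $A$.

So each such $i$ independently lies in $D$ and violates the first implication of (1) with probability $1/8$. The same argument applies with the cubes exchanged. Thus $j$ is loose with conditional probability at most $\rho^{|W_A\triangle W_B|}$, where $\rho=\sqrt{7/8}$.

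Given their sizes, $W_A$ and $W_B$ are independent uniform subsets of $[k]\setminus\{j\}$. Put $a=\min(|W_A|,k-1-|W_A|)$, and define $a'$ likewise for $B$. Match $a$ elements of $W_A$ with elements of $[k]\setminus\{j\}$ outside $W_A$. Random swaps within these pairs preserve the distribution of $W_B$. After them, each pair independently meets $W_A\triangle W_B$ with probability at least $1/2$.

Given the sizes, $j$ is therefore loose with probability at most $\sigma^{a}$, where $\sigma=(1+\rho)/2<1$. By symmetry, the probability is at most $\sigma^{\max(a,a')}$.

Each value of $(a,a')$ has probability at most $4/k^2$, and $j$ is $h$-marginal unless $\max(a,a')\ge h$. Summing over $j$ gives at most $\frac4k\sum_{t\ge h}(2t+1)\sigma^t$. □

**Lemma 3.3** *There is a constant $\eta>0$ such that, at a fixed vertex,*
$$\sum_{2\le m\le\eta k}2^m\Pr[\,|L|\ge m\,]=O(\delta_k).$$

**Proof.** Take $h=K(m+\lceil\log k\rceil)$, with an integer constant $K$ so large that $2^{-ch}\le4^{-m}/k$. For small $\eta$ we have $2h\le k$.

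The $h$-marginal directions form the intersection of two independent uniform $2h$-subsets of $[k]$. There are at least $m$ of them with probability at most $\binom{2h}{m}(2h/k)^m\le(4eh^2/(mk))^m$. With Lemma 3.2 this gives
$$2^m\Pr[\,|L|\ge m\,]\le\Big(\frac{C'(m+\log^2k)}{k}\Big)^m+\frac{C\,2^{-m}}{k^2}.$$
Choose $\eta$ so that the base of the first term is at most $1/2$ for $m\le\eta k$. The first terms with $2\le m\le\log^2k$ sum to $O(\delta_k)$. All remaining terms sum to $O(k^{-2})$. □

**Lemma 3.4** *For all $\eta,\varepsilon>0$ there is $c>0$ such that, at a fixed vertex, $\Pr[\,|L|\ge m\,]\le2^{-m-ck}$ whenever $\eta k\le m\le(1-\varepsilon)k$.*

**Proof.** Choose positive constants $\lambda,\kappa,\theta$ in this order. Each is sufficiently small in terms of $\eta$, $\varepsilon$ and its predecessors. Then choose a sufficiently large integer $N\ge1/\theta$.

Plot each direction at the point (level in $A$, level in $B$). This is the diagram of a uniform permutation. Divide both axes into $N$ intervals of length at most $2k/N$, obtaining columns, rows and cells. We first discard two events of probability at most $4^{-k}$ each.

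*Few inversions.* Call two directions inverted if $A$ and $B$ order them differently. Fix the levels and two disjoint sets $D',L'$. By Lemma 2.2(c), each inverted pair $(i,j)\in D'\times L'$ has its own two independent fair coins, and one of their four outcomes violates (1). There are $3^k$ choices of $D',L'$. So, except with probability $3^k(3/4)^{10k}\le4^{-k}$, there are fewer than $10k$ inverted pairs in $D\times L$.

*No crowded cells.* A set of $4N$ cells covers at most $16k^2/N$ positions. It contains $t=\lceil\theta k\rceil$ or more points with probability at most
$$\frac{(16k^2/N)^t}{t!}\cdot\frac{(k-t)!}{k!}\le\Big(\frac{16e^2}{N\theta}\Big)^t .$$
So, except with probability $4^{-k}$, every set of $4N$ cells contains at most $\theta k$ points.

Now suppose that $|L|\ge m$ and that neither exception occurs. Call a cell *$L$-heavy* if it contains at least $k/N^3$ points of $L$, and define *$D$-heavy* likewise. If an $L$-heavy cell and a $D$-heavy cell lie in different columns, the one on the right is not lower. Otherwise they would give $k^2/N^6>10k$ inversions.

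Call a column *mixed* if it contains heavy cells of both types, possibly the same cell. Number the mixed columns from left to right. No heavy cell of mixed column $u$ is higher than a heavy cell of mixed column $u+2$. For cells of different types this was just shown. For cells of the same type, compare both with a cell of the other type in mixed column $u+1$. Hence the odd mixed columns contain at most $2N$ heavy cells, and so do the even ones. Together these cells contain at most $\theta k$ points.

Let $P$ consist of the directions in those columns that have an $L$-heavy cell but no $D$-heavy cell. Then $|L\setminus P|\le2\theta k$ and $|D\cap P|\le\theta k$. Define $P'$ in the same way using rows. We obtain
$$|P\cap P'|\ge m-4\theta k,\qquad |D\cap P|\le\theta k,\qquad|D\cap P'|\le\theta k. \tag{2}$$

There are only $4^N$ choices of columns and rows, so it suffices to bound the probability of (2) for a fixed choice. Then $P$ is a function of $A$, $P'$ is a function of $B$, and their sizes are fixed. Since $D$ is uniform given $A$,
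$$\Pr[\,|D\cap P|\le\theta k\,]\le2^{-|P|+\mathrm H(\theta)k}, \tag{3}$$
and likewise for $P'$. This suffices if $P$ or $P'$ has size at least $m+\kappa k$. We may thus assume that both sizes lie between $m-4\theta k$ and $m+\kappa k$. In that case (2) implies $|P\triangle P'|\le3\kappa k$.

The probability that $T$ is within Hamming distance $\lambda k$ of $P$ or of its complement is at most $2^{1-k+\mathrm H(\lambda)k}\le2^{-m-\varepsilon k/2}$. Fix $A$ and any other value of $T$. Every set within distance $3\kappa k$ of $P$ is then at distance at least $\lambda k/2$ from each of $\emptyset$, $T$, $[k]\setminus T$ and $[k]$. As $\binom uv\ge2^{\min(v,u-v)}$, its orbit under the permutations preserving $T$ has size at least $2^{\lambda k/2}$. Lemma 2.2(a), applied to $B$, gives
$$\Pr[\,|P\triangle P'|\le3\kappa k\mid A,T\,]\le2^{\mathrm H(3\kappa)k-\lambda k/2}.$$
The event in (3) is determined by $A$ and $T$, so the two bounds multiply. Their product is at most $2^{-m-\lambda k/4}$. This concludes the proof. □

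## 4 The Rigidity Theorem

Loose directions alone cannot give rigidity. The expected number of vertices with $D=\emptyset$ is one, and at such a vertex every direction is loose. We use acyclicity to exclude small sets of reversed edges.

**Lemma 4.1** *There is a constant $\varepsilon>0$ such that, with probability $1-2^{-\Omega(k)}$, every nonconstant valid gluing takes each of its values more than $2^{\varepsilon k}$ times.*

**Proof.** By symmetry it suffices to treat the value 1. Let $\varepsilon<1/2000$. Call a vertex *close* if $|D|\le2\varepsilon k$. Call it *rich* if at least $k^2/1000$ pairs $(i,j)$ satisfy the conditions on $i$ and $j$ in Lemma 3.1(b). We show that with probability $1-2^{-\Omega(k)}$ every close vertex is rich.

Fix $x$, and let $U_A$ and $U_B$ be the $\lfloor k/2\rfloor$ lowest directions at $x$ in the two cubes. Put
$$I=(S\cap T\cap U_A)\setminus U_B,\qquad J=U_B\setminus(S\cup T\cup U_A).$$

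Condition on $D=D_0$, where $|D_0|\le2\varepsilon k$. This event has probability $2^{-k}$ given either cube. It therefore changes neither the distribution of $A$ alone nor that of $B$ alone. By Lemma 2.2(a,b), both $|S|$ and $|S\cap U_A|$ are binomial. So, except with probability $2^{-\Omega(k)}$, the four parts into which $S$ and $U_A$ divide $[k]$ have sizes between $0.24k$ and $0.26k$. The same holds for $T$ and $U_B$.

Condition further on $B$, which determines $S$, and on $|S\cap U_A|$. By Lemma 2.2(a), $S\cap U_A$ is a uniform subset of $S$ of that size, and it has relative size at least $0.48$. The fixed subset $(S\cap T)\setminus U_B$ of $S$ has at least $0.23k$ elements. Hence $|I|$ has mean at least $0.11k$. By the inequality of Hoeffding (1963) for sampling without replacement, $|I|\ge k/10$ except with probability $2^{-\Omega(k)}$. The same argument in the complement of $S$ applies to $J$.

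These exponents do not depend on $\varepsilon$, and there are at most $2^{\mathrm H(2\varepsilon)k}$ sets $D_0$. For small $\varepsilon$ we conclude that
$$\Pr[\,x\text{ is close and }\min(|I|,|J|)<k/10\,]\le2^{-k-\Omega(k)}.$$

Now drop this conditioning and fix only the levels. Consider sets $I',J'$ of size at least $k/10$ such that $I'$ lies above $J'$ in $B$ and below $J'$ in $A$. By Lemma 2.2(c), each pair in $I'\times J'$ independently satisfies $i\to_Bj$ and $j\to_Ai$ with probability $1/4$. Except with probability $3^k2^{-\Omega(k^2)}$, every such choice of $I',J'$ has at least $k^2/1000$ such pairs. This covers $I,J$ when both have size at least $k/10$. A union bound over $x$ shows that, with the stated probability, every close vertex is rich.

Suppose that this holds, and that $X=b^{-1}(1)$ satisfies $0<|X|\le2^{\varepsilon k}$ for a valid $b$. For $x\in X$ and $j\in D$ we have $x\oplus j\in X$. By Lemma 2.1, at least half of the vertices of $X$ are close, and hence rich. By Lemma 3.1(b), a vertex of $X$ then has on average at least $k^2/2000$ vertices of $X$ at distance two. Lemma 2.1 bounds this average by $\varepsilon k^2$, a contradiction. □

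**Theorem 4.2** *For every rule, two independent generated $k$-cubes are rigid or hinged with probability $1-O(\delta_k)$. They are hinged with probability $\frac1{2k}+O(\delta_k)$. In particular, with probability $1-O(\delta_k)$ every valid gluing of them has an absorbing facet.*

**Proof.** We first show that
$$\Pr[\text{the seams of }A\text{ and }B\text{ differ, and the pair is not rigid}]=O(\delta_k). \tag{4}$$
Suppose that $b$ is valid and nonconstant. Let $X$ be the smaller of $b^{-1}(0)$ and $b^{-1}(1)$, and put $\mu=|X|/2^k$. By Lemma 4.1, we may assume that $\log(1/\mu)\le M:=(1-\varepsilon)k$. By Lemma 2.1, at least $|X|\log(1/\mu)$ edges join $X$ to its complement. By Lemma 3.1(a), each of them is loose at both ends.

*Case $\mu\le1/4$.* Let $\varphi(t)=2^t-1-t$ for $t\le M$, and continue $\varphi$ along its tangent beyond $M$. This function is convex, vanishes at 0 and 1, and increases on $[1,\infty)$. On $[M,k]$ it is at most $k2^M$. By Lemmas 3.3 and 3.4, the nonnegative variable
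$$Z=2^{-k}\sum_x\varphi(|L(x)|)$$
has expectation $O(\delta_k)$. Jensen's inequality on $X$ gives
$$Z\ge\mu\,\varphi(\log(1/\mu))=1-\mu-\mu\log(1/\mu)\ge1/4 .$$
As $Z$ does not depend on $b$, Markov's inequality shows that this case occurs with probability $O(\delta_k)$.

*Case $1/4<\mu\le1/2$.* Here $\mu\log(1/\mu)\ge1/2$, so the average of $|L(x)|$ over all vertices is at least 1. Take $h=\Theta(\log k)$ so that the bound in Lemma 3.2 is $O(k^{-2})$. After discarding an event of probability $O(k^{-2})$, the average number $Y$ of $h$-marginal directions is at least $3/4$.

A *collision* is a pair consisting of a block of $A$ and a block of $B$ with the same seam, each of dimension at most $h$ or more than $k-h$. Its *weight* is the fraction of vertices lying in both blocks. The total weight of the collisions is $Y$. If the seams of $A$ and $B$ differ, every collision involves a proper block and has weight at most $1/2$.

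Let $Y_2$ be the sum, over ordered pairs of distinct collisions, of the products of their weights. Then $Y_2\ge Y^2-Y/2\ge3/16$. To finish (4), it suffices to prove $\mathbb E\,Y_2=O(h^4/k^2)$.

Choose independent uniform vertices $x,x'$. Then $\mathbb E\,Y_2$ is the expected number of pairs of distinct collisions $(Q,R)$ and $(Q',R')$ with $x\in Q\cap R$ and $x'\in Q'\cap R'$. There are at most $(2h)^4$ choices of the four dimensions, and each choice determines the four blocks. By symmetry we may assume that the blocks $R,R'$ of $B$ are distinct. Discard the event, of probability at most $2^{-k/2}$, that $x$ and $x'$ share a block of $B$ of dimension $\lfloor k/2\rfloor$.

Fix $A$, $x$ and $x'$. This prescribes the seams of $R$ and $R'$.

- If $x\in R'$, then two different levels at $x$ must carry prescribed directions. This has probability at most $1/(k(k-1))$.
- Otherwise, $R'$ lies in a half of dimension at least $\lfloor k/2\rfloor$ that was split off from the chain of $x$. The seam of $R$ is as prescribed with probability $1/k$. Given all levels at $x$, the split-off half is a generated cube by Lemma 2.2(b). So the seam of $R'$ is as prescribed with conditional probability $O(1/k)$.

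Each choice of dimensions thus contributes $O(k^{-2})$, and (4) follows. The seams coincide with probability $1/k$. Hence two independent generated $k$-cubes are rigid with probability $1-O(1/k)$.

Finally, condition on both seams being $j$. The halves $A_0,A_1,B_0,B_1$, indexed by $x_j$, are independent generated cubes. With conditional probability $1-O(1/k)$, all four pairs
$$(A_0,A_1),\quad(B_0,B_1),\quad(A_0,B_0),\quad(A_1,B_1)$$
are rigid. Then $A$ and $B$ each have an absorbing facet in direction $j$, and every valid gluing is a function of $x_j$.

If the two absorbing facets are opposite, then $j\in D$ at every vertex, and the pair is rigid. If they are equal, then all four functions of $x_j$ are valid, since each yields a constant gluing, along $j$, of two constantly glued cubes. The pair is then hinged. Reflecting $B$ in direction $j$ shows that equal and opposite absorbing facets are equally likely. This concludes the proof. □

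## 5 All Profitable, Random Multiple, and Random Single Switch Algorithms

Hinged pairs cannot be neglected, since $\sum1/k$ diverges. For a fair rule, however, they do not affect the distribution of the core. The probabilities of all other exceptions have a convergent sum.

**Theorem 5.1** *For every fair rule and all $n\ge m\ge2$, the core of a generated $n$-cube has dimension greater than $m$ with probability $O(\log^4m/m)$. The isomorphism type of the core converges in total variation as $n\to\infty$.*

**Proof.** Let $\nu_k$ be the distribution of the isomorphism type of the core of a generated $k$-cube. Let $C$ be obtained by gluing independent generated $k$-cubes $A,B$.

If the pair is rigid, then $A$ or $B$ is an absorbing facet of $C$, each with probability $1/2$.

If the pair is hinged at $\{x_j=c\}$, then $\{x_j=c\}$ is an absorbing facet of $C$. The gluing is constant on it, and by fairness its value there is a fair coin. So the absorbing facet of $A$ or that of $B$ is in turn absorbing in this facet, each with probability $1/2$.

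In both cases, given $A$ and $B$, the core of $C$ is the core of $A$ or the core of $B$ with equal probability. A fair choice between these two cores has distribution $\nu_k$. By Theorem 4.2, the total variation distance between $\nu_{k+1}$ and $\nu_k$ is therefore $O(\delta_k)$.

Both claims follow, because $\sum_{k\ge m}\delta_k=O(\log^4m/m)$ and $\nu_m$ is supported on cubes of dimension at most $m$. □

**Corollary 5.2** *For every fair rule, a generated $n$-cube has the following property with probability $1-O((\log\log n)^4/\log n)$. From every initial vertex, the APSA makes at most $2n$ iterations, the RMSA at most $3n$ in expectation, and the RSSA at most $n^2$ in expectation.*

**Proof.** With the stated probability the core has dimension $m\le\log n$. We follow the argument for decomposable cubes in Williamson Hoke (1988). Let $F_n\supset\dots\supset F_m$ be a chain of successive absorbing facets. No edge leaves any $F_d$.

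At a vertex of $F_d\setminus F_{d-1}$, the direction into $F_{d-1}$ is one of at most $d$ improving directions. The APSA flips it at once. The RMSA flips it with probability at least $1/2$, and the RSSA with probability at least $1/d$. The core is thus reached after at most $n$, $2n$ and $n(n+1)/2$ expected iterations, respectively. Inside the core, fewer than $2^m\le n$ iterations are possible. □

## 6 Kalai-Ludwig's Algorithm on Generated Cubes

The KLRA may solve a large subproblem before it crosses into an absorbing facet. This is also the mechanism behind the lower bound of Matoušek (1994). In our setting the halves are not decomposable in general, so we must also control the exceptional gluings.

**Theorem 6.1** *For every fair rule and every fixed initial vertex, the KLRA visits at least $2^{\sqrt n/600}$ vertices of a generated $n$-cube with probability $1-O(1/n)$. The probability is over both the cube and the algorithm.*

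**Proof.** Let $n$ be large. Let $V(k,m)$ be the number of vertices visited in a generated $k$-cube, starting with a list of $m$ directions. By symmetry, its distribution does not depend on the initial vertex or list.

Let $n/2\le k<n$. By Theorem 4.2 and fairness, a generated $(k+1)$-cube can be coupled with a cube whose halves are glued constantly by an independent fair coin. The two agree whenever the halves are rigid, which fails with probability at most $2/n$.

In the second cube, the number of visited vertices is distributed as follows.

1. With probability $1-m/(k+1)$ the seam is not in the list. The number is $V(k,m)$.
2. With probability $m/(2k+2)$ the seam is in the list and the run starts in the absorbing half. The number is $V(k,m-1)$.
3. For each $0\le r<m$, with probability $1/(2k+2)$ the seam is improving and has position $r+1$ in the list. The number is a sum $V(k,r)+V'(k,m-1)$ of independent terms, where $V'$ is distributed as $V$.

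In the third case the run optimizes the first $r$ directions, crosses the seam, and continues in the other half. That half is independent of the run so far. In the second and third cases, a direction that is never again improving can be deleted from the list without changing the distribution of the run.

Put $\Lambda(k,m)=\mathbb E\log V(k,m)$. On any fixed cube, with a uniformly ordered initial list, the expected logarithm is at most $\log e^{2\sqrt n}\le3\sqrt n$. The coupling therefore costs at most $6/\sqrt n$ in $\Lambda(k+1,m)$.

With $k_0=\lceil63n/64\rceil$, we claim that
$$\Lambda(k,m)\ge g(k,m):=\frac{k-k_0-(n-m)/32}{\sqrt n}\qquad(k_0\le k\le n,\ 0\le m\le k). \tag{5}$$
The right side is nonpositive if $k=k_0$ or $m\le n/2$. For the inductive step from $k$ to $k+1$, let $m>n/2$. In each of the three cases the expected logarithm is at least $g(k,m-1)$.

In the third case, suppose that $m-1-r\le32\sqrt n$. Then the inequality $\log(u+v)\ge1+\frac12(\log u+\log v)$ improves this bound by $1/2$. These values of $r$ have total probability at least $16/\sqrt n$. Hence
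$$\Lambda(k+1,m)\ge g(k,m-1)+\frac{8}{\sqrt n}-\frac6{\sqrt n}\ge g(k+1,m),$$
which proves (5).

For $k\ge127n/128$ and $m\ge7n/8$, (5) gives $\Lambda(k,m)\ge\sqrt n/300$. The variable $\log V(k,m)$ is at most $n$. By Markov's inequality, it exceeds $4\sqrt n$ with probability at most $2^{-\sqrt n}$. So there is a constant $p>0$ such that, throughout this range,
$$\Pr[\,V(k,m)\ge2^{\sqrt n/600}\,]\ge p. \tag{6}$$

Finally, put $q_k=\Pr[V(k,k)<2^{\sqrt n/600}]$. Apply the three cases with $m=k+1$ and $127n/128\le k<n$. There is always a term distributed as $V(k,k)$. With probability at least $1/20$ there is also an independent term $V(k,r)$ with $r\ge7n/8$. By (6),
$$q_{k+1}\le(1-p/20)\,q_k+2/n .$$
Iterating over $\Omega(n)$ values of $k$ gives $q_n=O(1/n)$. □

## 7 Conclusions

1. Independent, randomly permuted and reflected halves leave almost no freedom in gluing. Under any rule, the result has an absorbing facet with probability $1-O(\log^4n/n^2)$.

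2. Under a fair rule the dimension of the core is bounded in probability. This includes the generator of Björklund, Sandberg & Vorobyov with its unspecified choices made at random.

3. For these generators, the APSA and RMSA are at most linear and the RSSA is at most quadratic with probability $1-o(1)$. The KLRA makes $2^{\Theta(\sqrt n)}$ switches with probability $1-O(1/n)$. The gap observed in the experiments thus becomes superpolynomial.

4. Our statements are asymptotic, and the constants are too weak to predict running times in dimension 27. We have not proved polynomial bounds in expectation over the cube, or for unfair rules. The behavior of the greedy algorithm under an arbitrary topological sorting also remains open.
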